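# Mixed Optimization for Nonsmooth Games and Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed optimization combines a few calls to an exact oracle with many calls to a stochastic one. We study it for convex–concave games and monotone variational inequalities on a compact convex set in $\mathbb R^d$. The sampled operators are bounded and monotone, may be discontinuous, and can each be evaluated at three points. We give an algorithm whose expected dual gap after $K\le T$ full calls and $T$ stochastic calls is $O(1/\sqrt{KT}+d\ln(2T)/T)$. The leading term is the rate previously known under Lipschitz continuity. No randomized algorithm improves on it when $K\le cd$ and $T\le \exp(d/2)$, where $c$ is an absolute constant. For averages of $n$ such operators, with $d$ large, $d^2\le n\le\exp(d/2)$ and $\epsilon\le c/\sqrt n$, we show that the number of evaluations needed is $\min\{\sqrt n/\epsilon,\,nd\}$ up to logarithmic factors.

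## 1 Introduction

Many learning problems, including robust and constrained ones, have the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathbb E_\xi f(x,y;\xi),\tag{1}$$
where $f$ is convex in $x$ and concave in $y$. Losses such as the hinge make $f$ nonsmooth. The associated operator $(\partial_xf,-\partial_yf)$ is then monotone but discontinuous.

Mahdavi, Zhang and Jin [13] asked how much a stochastic method gains from a few exact gradients. For smooth convex minimization, their MixedGrad algorithm improves the rate from $O(1/\sqrt T)$ to $O(1/T)$ with $O(\ln T)$ full gradients. It corrects each sampled gradient using the same sample at an anchor point. Smoothness keeps the variance small near the anchor. They left open the best rate for a given number of full calls.

We consider that question for (1) and for general monotone operators. The usual argument is unavailable here, because two evaluations at arbitrarily close points can differ by a constant. Our main finding is that monotonicity can replace continuity. One extra evaluation of each sample produces a correction that penalizes the variance directly, and the jumps of the operators cost only $O(d\ln T)$ over the whole run.

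| Operators | Method | Gap | Evaluations for $n$ components |
|---|---|---|---|
| bounded | stochastic mirror descent [12, 15] | $1/\sqrt T$ | $1/\epsilon^2$ |
| bounded | cutting planes [16] | $\exp(-\Omega(K/d))$ | $nd\ln(1/\epsilon)$ |
| $\beta$-Lipschitz | variance-reduced extragradient [2] | $\beta/\sqrt{KT}$ | $n+\beta\sqrt n/\epsilon$ |
| bounded | **this paper** | $1/\sqrt{KT}+d\ln T/T$ | $(\sqrt n+d\ln(d/\epsilon))/\epsilon$ |

*Table 1: Upper bounds for unit diameter, unit operator bound, and $\epsilon\le1/\sqrt n$.*

For example, when $n\ge d^2$ and $\epsilon=1/\sqrt{nd}$, both earlier methods for bounded operators use about $nd$ evaluations. Ours uses $n\sqrt d$, which is optimal up to logarithms when $n\le\exp(d/2)$. Our lower bound also shows that the guarantee of MixedGrad has no analogue for games. For $T\le\exp(d/2)$, a gap of $O(1/T)$ requires $\Omega(\min\{d,T\})$ full calls, even for quadratic games.

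Section 2 reviews related work and Section 3 fixes the model. Section 4 presents the algorithm and the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists open questions.

## 2 More Related Work

**Variance reduction with continuity.** Anchored estimators [11, 13] were extended to saddle-point problems and variational inequalities in [2, 4, 17]. The closest result to ours is that of Alacaoglu and Malitsky [2], which assumes mean-square Lipschitz continuity. See [8] for lower bounds against span-restricted methods, and [24] for recent bounds on monotone inclusions under a smoothness assumption.

**Nonsmooth problems.** For nonsmooth minimization, rates of order $\sqrt n/\epsilon$ are known with proximal oracles or explicit primal–dual structure [21, 23]. For discontinuous monotone operators accessed only through evaluations, we know of no earlier improvement on the first two rows of Table 1.

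**Techniques.** Our algorithm uses a same-sample extragradient step [14] with a long extrapolation [10], optimistic updates [18], and the metric of the online Newton step [9]. Paying for second-order regret terms through a sign condition is familiar from online inverse optimization [19, 20]. Our anchor potential resembles that of Point-SAGA [7]. The treatment of infeasible points adapts [5], and the auxiliary sequence for the noise comes from [15].

The lower bounds follow [3] in using Gaussian matrices that remain partly random after adaptive queries. Lemma 5 is a resolvent estimate in the spirit of [1], and Section 6.3 uses a regularized form of Tyler's fixed-point equation [22].

## 3 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with diameter at most $R$, and let $\Pi$ be the Euclidean projection onto it. Let $a(w;\xi)\in\mathbb R^d$ be jointly measurable. Our only assumptions are that, for all $\xi$ and all $w,u\in\mathcal W$,
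$$\|a(w;\xi)\|\le G,\qquad \langle a(w;\xi)-a(u;\xi),w-u\rangle\ge0 .$$
Put $A(w)=\mathbb E_\xi a(w;\xi)$. Accuracy is measured by the dual gap
$$\mathrm{Gap}(w)=\sup_{u\in\mathcal W}\langle A(u),w-u\rangle\ \ge 0.$$

There are two oracles.

- A **full call** returns $A(w)$ at a chosen $w\in\mathcal W$.
- A **stochastic call** draws a fresh $\xi$ and evaluates $a(\cdot;\xi)$ at up to three adaptively chosen points of $\mathcal W$.

In the **finite-sum model**, $A=\frac1n\sum_ia_i$ and the algorithm pays one unit to evaluate any chosen component at any chosen point. Throughout, $O(\cdot)$ hides only absolute constants.

For the game (1), write $F=\mathbb Ef$. The duality gap of $w=(x,y)$ satisfies
$$\mathrm{Gap}(w)\le\max_{y'}F(x,y')-\min_{x'}F(x',y)\le2\,\mathrm{Gap}(w)\Big(1+\ln\frac{GR}{\mathrm{Gap}(w)}\Big).$$
The first inequality follows from convexity and concavity. For the second, testing the gap at $u=(x+\tau(x'-x),y)$ gives $F(x,y)-F(x',y)\le\int_0^1\min\{GR,\mathrm{Gap}(w)/\tau\}\,d\tau$, and the same argument applies to $y$. By Jensen's inequality, our upper bounds therefore hold for the duality gap with one more logarithm. Our lower bounds hold for it unchanged.

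## 4 Mixed Stochastic/Deterministic Extragradient

By rescaling, take $G=R=1$ in this description and in Section 5. Write $a_t=a(\cdot;\xi_t)$. We extend it outside $\mathcal W$ by
$$\tilde a_t(y)=a_t(\Pi y)+2\frac{y-\Pi y}{\|y-\Pi y\|},\qquad\text{with }0/0=0.$$

**Algorithm 1.** The inputs are the number of epochs $K$, the epoch length $m$, and a point $z_1\in\mathcal W$. Set
$$\eta=2^{-13}/\sqrt m,\qquad H_1=I/\eta,\qquad V_1(u)=\|u-z_1\|^2/(2\eta).$$
For $k=1,\dots,K$:

1. Call the full oracle to obtain $A(z_k)$.
2. For each $t\in I_k=\{(k-1)m+1,\dots,km\}$, draw $\xi_t$ and compute
$$\begin{aligned}
w_t&=\arg\min_{u\in\mathcal W}\ V_t(u)+\langle A(z_k),u\rangle,\\
\Delta_t&=a_t(w_t)-a_t(z_k),\\
y_t&=w_t-64H_t^{-1}\Delta_t,\\
e_t&=\tfrac14\big(\tilde a_t(y_t)-a_t(w_t)\big),\\
V_{t+1}(u)&=V_t(u)+\langle A(z_k)+\Delta_t+e_t,\,u-w_t\rangle+\tfrac18\langle e_t,u-w_t\rangle^2,\\
H_{t+1}&=H_t+\tfrac14e_te_t^\top .
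\end{aligned}$$
3. Set $z_{k+1}=w_t$ for a uniformly random $t\in I_k$.

Return the average $\bar w$ of all the $w_t$.

Each step takes $O(d^2)$ arithmetic operations, one projection, and one convex quadratic minimization over $\mathcal W$.

To see the purpose of $e_t$, suppose that $a_t$ is linear and skew-symmetric, $H_t=I/\eta$, and $y_t\in\mathcal W$. Then $e_t$ is exactly the gradient at $w_t$ of $8\eta\|a_t(w)-a_t(z_k)\|^2$. Thus it steers the iterate toward points where the anchored estimator has small variance. For a discontinuous operator, $e_t$ may instead record a jump, and the update of $H_t$ shortens future steps in that direction.

**Theorem 1.** *Let $1\le K\le T$ and $m=\lfloor T/K\rfloor$. Algorithm 1 makes $K$ full calls and at most $T$ stochastic calls, and*
$$\mathbb E\,\mathrm{Gap}(\bar w)=O\Big(\frac{GR}{\sqrt{KT}}+\frac{GR\,d\ln(2T)}{T}\Big).$$

In the next two theorems, $c>0$ is a sufficiently small absolute constant.

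**Theorem 2.** *Let $1\le K\le cd$ and $K\le T\le\exp(d/2)$. For every randomized algorithm with $K$ full calls and $T$ stochastic calls, there is an instance with affine operators on a Euclidean ball for which its output $\hat w$ satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat w)\ge cGR/\sqrt{KT}.$$

In this range, the minimax gap is therefore $\Theta(GR/\sqrt{KT})$ whenever $T\ge Kd^2\ln^2(2T)$.

**Theorem 3.** *Let $N_*$ be the least number of evaluations with which a randomized algorithm guarantees $\mathbb E\,\mathrm{Gap}\le\epsilon GR$ in the finite-sum model, in the worst case over domains and operators. If $\epsilon\le1/\sqrt n$, then*
$$N_*=O\Big(\min\Big\{\frac{\sqrt n+d\ln(2d/\epsilon)}{\epsilon},\ nd\ln\frac2\epsilon\Big\}\Big).$$
*If $d\ge1/c$, $n\le\exp(d/2)$ and $\epsilon\le c/\sqrt n$, then*
$$N_*\ge\frac c{\ln d}\min\Big\{\frac{\sqrt n}\epsilon,\ nd\Big\}.$$

Both lower bounds also hold for quadratic convex–concave games on a product of two $d$-dimensional balls.

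## 5 Convergence Analysis

Since $Km\ge T/2$, we may assume $T=Km$. We first state the main estimate and derive the upper bounds from it.

**Theorem 4.** *For every fixed finite nonempty set $\mathcal U\subset\mathcal W$,*
$$T\,\mathbb E\max_{u\in\mathcal U}\langle A(u),\bar w-u\rangle\le\frac1\eta+48m\eta+4104\,d\ln(2T)+2\ln|\mathcal U|.$$

*Proof of Theorem 1.* Let $\tau=1/T$, and let $\mathcal U\subset\mathcal W$ be a $\tau^2$-net of size at most $(1+2T^2)^d$. Given $u\in\mathcal W$, choose $u'\in\mathcal U$ within $\tau^2$ of $u+\tau(\bar w-u)$. Monotonicity gives
$$0\le\langle A(u')-A(u),u'-u\rangle\le\tau\langle A(u')-A(u),\bar w-u\rangle+2\tau^2 .$$
Since $\|u'-u\|\le2\tau$, it follows that $\langle A(u),\bar w-u\rangle\le\langle A(u'),\bar w-u'\rangle+4\tau$. Now apply Theorem 4, noting that $1/\eta+48m\eta=O(\sqrt m)$. ∎

*Proof of the upper bound in Theorem 3.* Run Algorithm 1 with $m=n$ and uniformly sampled components. It makes $4T$ evaluations and has expected gap $O((\sqrt n+d\ln(2T))/T)$. Rounding $T$ up to a multiple of $n$ is harmless because $n\le\sqrt n/\epsilon$. This gives the first term.

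The second term is the standard certificate argument [16]. After $O(d\ln(2/\epsilon))$ center-of-gravity cuts $\langle A(w_j),w_j-u\rangle\ge0$, the remaining volume is too small to contain any set $u+\epsilon(\mathcal W-u)$. Hence $\max_u\min_j\langle A(w_j),w_j-u\rangle\le\epsilon$. By the minimax theorem and monotonicity, a convex combination of the $w_j$, computable from the answers, has gap at most $\epsilon$. ∎

### 5.1 Proof of Theorem 4

Let $P_t=H_t^{-1}$ and $\|v\|_t^2=v^\top P_tv$. The matrices $P_t$ decrease from $P_1=\eta I$, so $\|P_tv\|^2\le\eta\|v\|_t^2$. Let $\mathbb E_t$ denote expectation given everything before the draw of $\xi_t$. Both $w_t$ and $P_t$ are known at that time. Define
$$\begin{aligned}
x_t(u)&=\langle e_t,w_t-u\rangle,\\
s_t(u)&=\langle a_t(w_t)-a_t(u),w_t-u\rangle\in[0,2],\\
\rho_t(u)&=\langle a_t(w_t)-a_t(u),P_t\Delta_t\rangle,
\end{aligned}$$
and let $\mathcal D=\mathbb E\sum_t\|\Delta_t\|_t^2$. The proof uses four lemmas. The first is the usual regret bound for optimistic updates.

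**Lemma 1.** *Let $g_t,h_t$ be any vectors. Define $U_1=V_1$ and*
$$p_t=\arg\min_{u\in\mathcal W}U_t(u)+\langle h_t,u\rangle,\qquad U_{t+1}(u)=U_t(u)+\langle g_t,u-p_t\rangle+\tfrac18x_t(u)^2.$$
*Then, for all $u\in\mathcal W$,*
$$\sum_t\langle g_t,p_t-u\rangle\le\frac1{2\eta}+\frac18\sum_tx_t(u)^2+\frac12\sum_t\|g_t-h_t\|_t^2 .$$

*Proof.* The Hessian of $U_t$ is $H_t$. By optimality of $p_t$,
$$U_t(u)+\langle h_t,u-p_t\rangle\ge U_t(p_t)+\tfrac12(u-p_t)^\top H_t(u-p_t).$$
Completing the square gives $\min_{\mathcal W}U_{t+1}\ge\min_{\mathcal W}U_t-\frac12\|g_t-h_t\|_t^2$. Sum over $t$, use $\min_{\mathcal W}U_1=0$, and expand $U_{T+1}(u)$. ∎

The next lemma takes the place of Lipschitz continuity.

**Lemma 2.** *For all $u\in\mathcal W$,*
$$x_t(u)-\tfrac14x_t(u)^2\ \ge\ 16\rho_t(u)-\tfrac12s_t(u)-\tfrac94\|\Delta_t\|_t^2-512\|e_t\|_t^2 .$$

*Proof.* Put $s'=\langle\tilde a_t(y_t)-a_t(u),y_t-u\rangle$. Monotonicity between $\Pi y_t$ and $u$ gives
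$$\langle a_t(\Pi y_t)-a_t(u),y_t-u\rangle\ge-2\|y_t-\Pi y_t\|.$$
The second term of $\tilde a_t$ contributes at least $2\|y_t-\Pi y_t\|$ to $s'$, so $s'\ge0$. Also $\|y_t-w_t\|\le128\eta\le1$, so $s'\le8$.

Write $s=s_t(u)$ and $x=x_t(u)$. By the definitions of $e_t$ and $y_t$,
$$x=\tfrac14(s'-s)+r,\qquad r=16\langle\tilde a_t(y_t)-a_t(u),P_t\Delta_t\rangle=16\rho_t(u)+64\langle e_t,P_t\Delta_t\rangle .$$
Since $x^2\le(s'^2+s^2)/8+2r^2\le s'+s/4+2r^2$, we obtain
$$x-x^2/4\ge-s/2+r-r^2/2.$$
Finally, $r^2/2\le2048\eta\|\Delta_t\|_t^2\le\frac14\|\Delta_t\|_t^2$, and $64\langle e_t,P_t\Delta_t\rangle\ge-2\|\Delta_t\|_t^2-512\|e_t\|_t^2$. ∎

Summed over the epochs, the terms $\rho_t$ supply a negative multiple of the variance.

**Lemma 3.** $\displaystyle\mathbb E\max_{u\in\mathcal U}\Big(-\sum_t\mathbb E_t\rho_t(u)\Big)\le3m\eta-\mathcal D/4$.

*Proof.* Regard $\Omega(w)=a(w;\cdot)$ as an element of the unit ball of the Hilbert space $L^2(\xi;\mathbb R^d)$, on which matrices act pointwise. Let
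$$\Psi_P(w)=\langle\Omega(w)-\Omega(u),\,P(\Omega(w)-\Omega(u))\rangle.$$
For $t\in I_k$, polarization gives
$$-2\mathbb E_t\rho_t(u)=-\mathbb E_t\|\Delta_t\|_t^2+\Psi_{P_t}(z_k)-\Psi_{P_t}(w_t).\tag2$$

Let $P^{(k)}=P_{km+1}$, and let $\mathbb E'_k$ average over the choice of $z_{k+1}$ alone. The matrix $P^{(k)}$ is fixed before that choice, and $P^{(k)}\preceq P_t\preceq P^{(k-1)}$ for $t\in I_k$. The last two terms of (2) therefore sum to at most
$$4m\eta+m\sum_{k<K}\Big(\Psi_{P^{(k)}}(z_{k+1})-\mathbb E_k'\Psi_{P^{(k)}}(z_{k+1})\Big).\tag3$$
Expanding the squares, the sum over $k$ equals a mean-zero variable that does not depend on $u$, minus $2\langle\Omega(u),M\rangle$, where
$$M=\sum_{k<K}P^{(k)}\big(\Omega(z_{k+1})-\mathbb E'_k\Omega(z_{k+1})\big).$$
The summands of $M$ are martingale differences. Bounding each variance by the second moment about $P^{(k)}\Omega(z_k)$ gives
$$\mathbb E\|M\|^2\le\frac1m\sum_{k<K}\sum_{t\in I_k}\mathbb E\big\|P^{(k)}(\Omega(w_t)-\Omega(z_k))\big\|^2\le\frac{\eta\mathcal D}m .$$
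The expected maximum of (3) is thus at most $4m\eta+2\sqrt{m\eta\mathcal D}\le6m\eta+\mathcal D/2$. Combine this with (2). ∎

**Lemma 4.** *We have $\sum_t\|e_t\|_t^2\le8d\ln(2T)$. Moreover,*
$$\mathbb E\max_{u\in\mathcal U}\sum_t\big(\tfrac12s_t(u)-\mathbb E_ts_t(u)\big)\le\ln|\mathcal U|,$$
$$\mathbb E\max_{u\in\mathcal U}16\sum_t\big(\mathbb E_t\rho_t(u)-\rho_t(u)\big)\le\ln|\mathcal U|+\mathcal D/8 .$$

*Proof.* Since $\|e_t\|\le1$,
$$\|e_t\|_t^2\le8\ln\big(1+\|e_t\|_t^2/4\big)=8\ln(\det H_{t+1}/\det H_t).$$
The first claim follows because $H_{T+1}\preceq2TH_1$.

Next, $s_t/2\in[0,1]$ gives $\mathbb E_t\exp(s_t/2)\le\exp(\mathbb E_ts_t)$. Also $(16\rho_t)^2\le1024\eta\|\Delta_t\|_t^2\le\|\Delta_t\|_t^2/8\le1$. Using $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we get
$$\mathbb E_t\exp(-16\rho_t)\le\exp\big(-16\mathbb E_t\rho_t+\mathbb E_t\|\Delta_t\|_t^2/8\big).$$
Iterate these two inequalities over $t$, and use $\mathbb E\max_uX_u\le\ln\sum_u\mathbb E\exp X_u$. ∎

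We now combine the lemmas. Let $\zeta_t=\mathbb E_t\Delta_t-\Delta_t$. Apply Lemma 1 twice:

- with $g_t=A(z_k)+\Delta_t+e_t$ and $h_t=A(z_k)$, whose iterates are $w_t$;
- with $g_t=\zeta_t$ and $h_t=0$, whose iterates $p_t$ are known before $\xi_t$ is drawn.

Adding the results and using $A(z_k)+\Delta_t+\zeta_t=A(w_t)$ gives
$$\sum_t\langle A(w_t),w_t-u\rangle+\sum_t\big(x_t(u)-\tfrac14x_t(u)^2\big)\le Y,$$
where
$$Y=\frac1\eta+\sum_t\Big(\|\Delta_t\|_t^2+\|e_t\|_t^2+\tfrac12\|\zeta_t\|_t^2+\langle\zeta_t,w_t-p_t\rangle\Big).$$
The variable $Y$ does not depend on $u$, and $\mathbb EY\le1/\eta+\frac32\mathcal D+\mathbb E\sum_t\|e_t\|_t^2$.

Since $\langle A(w_t),w_t-u\rangle=\langle A(u),w_t-u\rangle+\mathbb E_ts_t(u)$, Lemma 2 yields
$$\begin{aligned}
T\langle A(u),\bar w-u\rangle\le{}&Y+\sum_t\big(\tfrac94\|\Delta_t\|_t^2+512\|e_t\|_t^2\big)+\sum_t\big(\tfrac12s_t-\mathbb E_ts_t\big)\\
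&+16\sum_t(\mathbb E_t\rho_t-\rho_t)-16\sum_t\mathbb E_t\rho_t .
\end{aligned}$$
Maximize over $\mathcal U$, take expectations, and apply Lemmas 3 and 4. The coefficient of $\mathcal D$ is $\frac32+\frac94+\frac18-4<0$. The remaining terms are those of Theorem 4. ∎

## 6 Lower Bounds

Give the skew-symmetric $d\times d$ matrices the inner product $\frac12\operatorname{tr}(X^\top Y)$. Call a random skew matrix *standard* if its entries above the diagonal are independent $N(0,1/d)$. We write $C\otimes C$ for the operator $X\mapsto CXC$ on this space, and $C\otimes I+I\otimes C$ for $X\mapsto CX+XC$. If $V$ is standard, then $C^{1/2}VC^{1/2}$ has covariance $(C\otimes C)/d$.

Let $\mathcal W$ be the unit ball, $b$ a fixed unit vector, $S$ standard, and $L=320000$. Both hard instances have mean operator
$$A(w)=\delta(Sw+\nu w-b'),\qquad b'=\sqrt\nu\,b/10,$$
for parameters $\delta,\nu\in(0,1]$. The following theorem reduces both lower bounds to tracking the uncertainty that remains in $S$.

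**Theorem 5.** *Suppose $14400/d\le\nu\le1/L$. Let $(\mathcal F_t)$ be a filtration, $\hat w\in\mathcal W$ a random point, and $I=C_0\succeq C_1\succeq\dots\succeq C_J\succeq0$ random matrices such that:*

1. *$C_{t+1}$ is $\mathcal F_t$-measurable, and $C_J\hat w=0$;*
2. *given $\mathcal F_t$, the matrix $S$ is Gaussian with covariance at least $(C_t\otimes C_t)/(4d)$;*
3. *$\sum_t\operatorname{tr}\big((C_t-C_{t+1})(C_t+\nu I)^{-1}\big)\le\kappa$ almost surely.*

*Then $\Pr[\mathrm{Gap}(\hat w)\le\delta\nu/L]\le0.08+6400L^2\nu\kappa$.*

### 6.1 Proof of Theorem 5

For skew $S$, the resolvent $\Gamma=\Gamma_\nu=(\nu I+S)^{-1}$ satisfies
$$\|\Gamma\|\le1/\nu,\qquad y^\top\Gamma y=\nu\|\Gamma y\|^2=\nu\|\Gamma^\top y\|^2.\tag4$$
We will show that the potential $\operatorname{tr}(C_t\Gamma)$ decreases slowly, while an accurate output forces it to decrease by order $1/\nu$.

**Lemma 5.** *Let $\Gamma=(\nu I+\bar S+BVB^\top)^{-1}$, where $\nu>0$, $\bar S$ is a fixed skew matrix, $\|B\|\le1$, and $V$ is standard. Put $X=B^\top\Gamma B$. For every unit vector $v$,*
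$$\mathbb E\big[v^\top Xv\,(\operatorname{tr}X-9/\nu)_+\big]\le d .$$

*Proof.* We may assume $Bv\ne0$. Write $V=V_0+gv^\top-vg^\top$, where $V_0=(I-vv^\top)V(I-vv^\top)$ and $g\sim N(0,I/d)$ is independent of $V_0$. Condition on $V_0$, and let $X_0$ be the value of $X$ at $g=0$. Put $\alpha=v^\top Xv>0$, $p=v^\top X_0v>0$ and $\theta=1+g^\top Xv$.

The resolvent identity gives $Xv=\theta X_0v-\alpha X_0g$. Taking inner products with $v$ and $g$ and eliminating $\theta$, we find
$$\frac1\alpha=\frac{(1+v^\top X_0g)(1-g^\top X_0v)}p+g^\top X_0g.\tag5$$
This is an everywhere positive quadratic polynomial in $g$. It is therefore at least $(g-g_0)^\top Y(g-g_0)$ for some $g_0$, where $Y\succeq0$ is the symmetric part of $X_0-X_0vv^\top X_0/p$.

By (4), the rank-one term has norm at most $1/\nu$, so $\|Y\|\le2/\nu$. The matrix $X-X_0$ has rank at most two and norm at most $2/\nu$. Hence
$$|\operatorname{tr}X-\operatorname{tr}X_0|\le4/\nu,\qquad\operatorname{tr}Y\ge\operatorname{tr}X-5/\nu.\tag6$$
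Gaussian integration and concavity of the logarithm give, for $s\ge0$,
$$\mathbb E_g\exp(-s/\alpha)\le\det(I+2sY/d)^{-1/2}\le\Big(1+\frac{4s}{\nu d}\Big)^{-\nu\operatorname{tr}Y/4}.$$
Integrating over $s$ yields $(\operatorname{tr}Y-4/\nu)_+\,\mathbb E_g\alpha\le d$. Now apply (6). ∎

**Lemma 6.** *Under the assumption on $\nu$ in Theorem 5, with probability at least $0.92$,*
$$\tfrac1{200}\le b^\top\Gamma_\nu b\le100,\qquad b^\top\Gamma_{L\nu}b\le100,\qquad\operatorname{tr}\Gamma_\nu\ge d/200.\tag7$$

*Proof.* Let $\tau=\operatorname{tr}\Gamma_\nu/d$. Average Lemma 5 over an orthonormal basis, with $B=I$ and $\bar S=0$. This gives $\mathbb E\tau^2\le1+\mathbb E\tau$. By rotational invariance, $\mathbb E\,b^\top\Gamma_\nu b=\mathbb E\tau\le2$. The same holds at $L\nu$.

In this special case, (5) with $v=b$ and $g=Sb$ reads $1/\alpha=\nu+g^\top X_0g$. By (6), its mean is at most $\nu+2+4/(\nu d)\le4$. Convexity of the reciprocal, applied to the diagonal entries of $\Gamma_\nu$, then gives $\mathbb E(1/\tau)\le4$. Apply Markov's inequality four times. ∎

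**The potential decreases slowly.** Let $Z_t=\operatorname{tr}(C_t\Gamma)$, which is nonincreasing by (4). Let $\chi_t$ be the indicator of $Z_t\ge d/400$.

Given $\mathcal F_t$, condition 2 lets us write $S=\bar S+BVB$, with $B=(C_t/2)^{1/2}$ and $V$ standard and independent of $\bar S$. When $\chi_t=1$, we have $\operatorname{tr}X-9/\nu\ge d/1600$. Lemma 5 therefore gives $\mathbb E[\chi_tv^\top Xv\mid\mathcal F_t]\le1600$ for every $\mathcal F_t$-measurable unit vector $v$.

Decompose any $\mathcal F_t$-measurable vector as $y=C_tx+\nu x$. Since $C_tx=2B(Bx)$, (4) gives
$$\mathbb E[\chi_t\,y^\top\Gamma y\mid\mathcal F_t]\le6400\,x^\top C_tx+2\nu\|x\|^2\le6400\,y^\top(C_t+\nu I)^{-1}y .$$
Write $C_t-C_{t+1}$ as a sum of matrices $yy^\top$ and use condition 3. We obtain
$$\mathbb E\sum_t\chi_t(Z_t-Z_{t+1})\le6400\kappa.\tag8$$

**An accurate output forces a large decrease.** Suppose that (7) holds and $\mathrm{Gap}(\hat w)\le\delta\nu/L$. The zero $w_*=\Gamma b'$ of $A$ satisfies $1/20000\le\|w_*\|^2\le1$. Testing the gap at $(\hat w+w_*)/2$ gives
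$$\mathrm{Gap}(\hat w)\ge\delta\nu\|\hat w-w_*\|^2/4.$$
Thus $\|\hat w-w_*\|\le\|w_*\|/2$, and $q=\hat w/\|\hat w\|$ satisfies $\langle q,\Gamma b\rangle\ge\|\Gamma b\|/2$.

By (4) and (7), $\|\Gamma b\|\ge4\|\Gamma_{L\nu}b\|$. The identity $\Gamma=\Gamma_{L\nu}+(L-1)\nu\Gamma\Gamma_{L\nu}$ now gives
$$2\|\Gamma_{L\nu}b\|\le\langle q,\Gamma b\rangle\le\|\Gamma_{L\nu}b\|\big(1+L\nu\|\Gamma^\top q\|\big).$$
Hence $q^\top\Gamma q\ge1/(L^2\nu)$. Condition 1 implies $C_J\preceq I-qq^\top$, so $Z_0-Z_J\ge1/(L^2\nu)$. Since $Z_0\ge d/200$, the sum in (8) is at least
$$\min\{Z_0-Z_J,\ d/400\}\ge1/(L^2\nu).$$
Markov's inequality and Lemma 6 complete the proof. ∎

### 6.2 Proof of Theorem 2

We begin with three observations that are also used in Section 6.3.

*Boundedness.* The sampled operators will be $Mw+\delta(\nu w-b')$ with $M$ skew, so they are monotone. A matrix with independent $N(0,1/d)$ entries has norm above $2+s$ with probability at most $\exp(-ds^2/2)$ [6]. Hence a standard matrix has norm above $5$ with probability at most $\exp(-d)$.

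In the actual instances, we condition each of the at most $\exp(d/2)+1$ underlying standard matrices to have norm at most $5$. Their means remain zero, and we may take $G=12$ and $R=2$. For large $d$, this changes the law by at most $0.1$ in total variation. We may therefore analyze the unconditioned matrices. If Theorem 5 applies to them with
$$6400L^2\nu\kappa\le0.1,\tag9$$
then some bounded instance has $\mathbb E\,\mathrm{Gap}(\hat w)\ge\delta\nu/(2L)$.

*Games.* Consider the game
$$x^\top My+\delta\Big(\tfrac\nu2\|x\|^2-\tfrac\nu2\|y\|^2-\langle b',x-y\rangle\Big).$$
Its mean operator at $(u,u)$ is $(A(u),A(u))$, so its gap at $(x,y)$ is at least $2\,\mathrm{Gap}((x+y)/2)$. One evaluation requires two matrix–vector products. We allow two products per evaluation, which covers both settings.

*Conditioning.* Let $\mathcal F_t$ contain the algorithm's random seed and the first $t$ products. After adaptively chosen linear measurements, a Gaussian vector is conditionally Gaussian, with the same covariance as if those measurements had been fixed in advance. If $Q$ is an orthogonal projector, observing $MQ$ is equivalent to observing the image of $M$ under the projector
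$$\mathcal P_Q=I\otimes I-(I-Q)\otimes(I-Q)\preceq Q\otimes I+I\otimes Q.$$

Now take $\delta=\sqrt{K/T}$ and $M=\delta S+\xi$, where $\xi$ is a fresh standard matrix for each sample. Append the product $S\hat w$ to the run. At a given time, let $Q_0$ project onto the span of the full queries, and $Q_s$ onto the span of the queries to sample $s$. The conditional covariance of $S$ is
$$\frac1d\lim_{\sigma\downarrow0}\Big(I\otimes I+\sigma^{-1}\mathcal P_{Q_0}+\delta^2\sum_{s\ge1}\mathcal P_{Q_s}\Big)^{-1}.$$
Put $\Lambda=\sigma^{-1}Q_0+\delta^2\sum_{s\ge1}Q_s$. The operator in parentheses is at most $(I+\Lambda)\otimes(I+\Lambda)$. Thus $C_t=\lim_{\sigma\downarrow0}(I+\Lambda)^{-1}$ satisfies conditions 1 and 2.

Each product either leaves $\Lambda$ unchanged or adds $\lambda qq^\top$, where $q$ is a unit vector and $\lambda\in\{\sigma^{-1},\delta^2\}$. Let $C$ and $C'$ be the values of $(I+\Lambda)^{-1}$ before and after this update. The Sherman–Morrison formula gives
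$$\operatorname{tr}\big((C-C')(C+\nu I)^{-1}\big)\le\frac{\lambda q^\top Cq}{1+\lambda q^\top Cq}\le\min\{1,\lambda\}.$$
Letting $\sigma\downarrow0$, the sum in condition 3 is at most $2K+1+6T\delta^2\le9K$.

Take $\kappa=9K$ and $\nu=c_1/K$, with $c_1$ small enough for (9). The assumption $K\le cd$ ensures $\nu d\ge14400$. The expected gap is then at least $\delta\nu/(2L)=c_1/(2L\sqrt{KT})$. ∎

### 6.3 Proof of the Lower Bound in Theorem 3

Let $M_1,\dots,M_n$ be independent and standard. Put $\delta=1/\sqrt n$, $S=\delta\sum_iM_i$ and $a_i(w)=M_iw+\delta(\nu w-b')$. Suppose the algorithm makes at most $N$ evaluations, and append the $n$ products $M_i\hat w$ to its run.

At a given time, let the columns of $U_i$ be an orthonormal basis for the span of the queries to $M_i$, and let $Q_i=U_iU_i^\top$. The conditional covariance of $S$ is
$$\frac1{nd}\sum_i(I-Q_i)\otimes(I-Q_i).$$
We must bound this average below by a single tensor square.

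For $\sigma>0$ and $C\succeq0$, define
$$\mathcal N(C)=\frac1n\sum_iU_i\big(U_i^\top(C+\sigma I)U_i\big)^{-1}U_i^\top .$$
The quadratic form of the $i$-th summand at $x$ is the maximum of $2x^\top y-y^\top(C+\sigma I)y$ over $y$ in the range of $U_i$. Consequently, the map $C\mapsto(I+4\mathcal N(C))^{-1}$ increases with $C$ and with $\sigma$, and decreases as the spans grow. Its iterates from $I$ decrease to a positive definite fixed point $C^\sigma$. Set $C_t=\lim_{\sigma\downarrow0}C^\sigma$. These matrices decrease with $t$ and depend only on the queries made.

Write $C=C^\sigma$ and
$$E_i=C^{1/2}U_i(U_i^\top CU_i+\sigma I)^{-1}U_i^\top C^{1/2}.$$
Then $0\preceq E_i\preceq I$, and the fixed-point equation becomes
$$\frac1n\sum_iE_i=\frac{I-C}4\preceq\frac I4.\tag{10}$$

*Condition 1.* If a unit vector $q$ lies in every span, then $\mathcal N(C)\succeq qq^\top/(q^\top Cq+\sigma)$. By (10), $q^\top Cq\le\sigma/3$. Hence $C_J\hat w=0$.

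*Condition 2.* By (10), the average of $(I-E_i)\otimes(I-E_i)$ is at least $\frac12I\otimes I$. The Woodbury identity gives
$$C^{1/2}(I-E_i)C^{1/2}=(C^{-1}+Q_i/\sigma)^{-1}\preceq(I+Q_i/\sigma)^{-1}.$$
Take tensor squares, average over $i$, and let $\sigma\downarrow0$. This yields
$$\tfrac12C_t\otimes C_t\preceq\frac1n\sum_i(I-Q_i)\otimes(I-Q_i).$$

*Condition 3.* Taking traces in (10) gives $\operatorname{tr}(I-C_J)\le4(2N/n+1)$. By concavity of $\ln\det$, the sum in condition 3 is at most
$$\ln\frac{\det((1+\nu)I)}{\det(C_J+\nu I)}\le\operatorname{tr}(I-C_J)\ln(1+1/\nu)\le4(2N/n+1)\ln(1+1/\nu)=:\kappa.$$
The first inequality here uses convexity of $s\mapsto-\ln(s+\nu)$ on $[0,1]$.

Finally, let $r=\min\{1/(\epsilon\sqrt n),d\}\ge1/c$ and $\nu=100L/r$. This is admissible in Theorem 5 when $c$ is small. If (9) held, the expected gap would be at least $50/(r\sqrt n)\ge50\epsilon>\epsilon GR$. A successful algorithm must therefore violate (9), which means $2N/n+1=\Omega(r/\ln r)$. Since $1/c\le r\le d$, this gives $N=\Omega(nr/\ln d)$. ∎

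## 7 Conclusions and Open Questions

For bounded monotone operators, $K$ full calls reduce the error of stochastic optimization by a factor of order $\sqrt K$ once $T\ge Kd^2\ln^2(2T)$. No continuity is needed, and the factor is optimal for $K\le cd$ and $T\le\exp(d/2)$.

Three questions remain. First, we do not know the optimal dependence on $d$ in the term $d\ln(2T)/T$, so our bounds need not match for smaller $T$, or for finite sums with $n\ll d^2$. Second, the finite-sum bounds differ by logarithmic factors. Third, Algorithm 1 stores a $d\times d$ matrix, and it would be useful to obtain the same rate with linear memory.

## References

1. M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 2017.
2. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
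3. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
4. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
5. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
6. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
7. A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.
8. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. *JMLR*, 2024.
9. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
10. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020.
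11. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
12. A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.
13. M. Mahdavi, L. Zhang, R. Jin. Mixed optimization for smooth functions. *NIPS*, 2013.
14. K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting stochastic extragradient. *AISTATS*, 2020.
15. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
16. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
17. B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. *NIPS*, 2016.
18. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
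19. S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
20. S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*, 2025.
21. C. Song, S. Wright, J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. *ICML*, 2021.
22. D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
23. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
24. Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.
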